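\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Non-linear Dynkin games with Bermudan strategies:\\ exact equilibria without time consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Abstract:} We consider Dynkin games with finitely many agents and Bermudan strategies on an arbitrary filtration. The agents' non-linear evaluations are normalised, obey the zero-one law and are continuous under dominated convergence. They need not be time-consistent or monotone. For dominated pay-offs which converge to the terminal pay-off, we prove that there is an exact equilibrium in the sense of consistent planning: at no date can an agent gain by changing the decision of that date. The equilibrium is pure under a war-of-attrition order on the pay-offs. An agent whose evaluation is monotone and consistent then gains from no pure deviation in any subgame. Without the order, a randomised equilibrium exists if the evaluations are locally bounded. The proof rests on a principle of backward induction without a last date, in which each decision may depend on all later decisions. The principle also applies to general games with finitely many actions per date.

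\section{Introduction}
Non-zero-sum Dynkin games with linear evaluations have been studied along two lines. When each agent prefers the others to stop, one looks for pure equilibria (cf., e.g., \cite{HZ} and \cite{HHM}). Without such an order, one looks for randomised $\varepsilon$-equilibria (cf., e.g., \cite{SS} and \cite{SST}). Grigorova and Quenez \cite{GQ} extended the first line to evaluations given by BSDEs. Grigorova, Quenez and Yuan \cite{GQY} then obtained a Nash equilibrium for two agents with Bermudan strategies and abstract non-linear evaluations. Their proof solves a sequence of optimal stopping problems by the dynamic programming of \cite{GQY0}, and so requires monotone and time-consistent evaluations. This excludes many of the usual non-linear criteria: mean-variance, average value-at-risk, probability distortion, and worst-case expectation over a general set of priors.

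For such criteria, the standard solution concept is the \emph{consistent planning} of Strotz \cite{Strotz}: at every date, each decision has to be optimal given the decisions that will be taken later. When the number of dates is bounded, backward induction produces an equilibrium (cf.\ \cite{Pollak}). A Bermudan grid need not have a last date before the horizon, and the known existence results for infinitely many dates use additional structure.
\begin{itemize}
\item If there are only countably many decision nodes, one extracts a limit from the equilibria of truncated games (cf.\ \cite{FL} and \cite{LP}). Nutz and Zhang \cite[Theorem 4.1]{NZ} solve a time-inconsistent stopping problem in this way, assuming that each $\sigma$-algebra is generated by a countable partition.
\item For general state spaces, Mertens and Parthasarathy \cite{MP} and He and Sun \cite{HS} obtain subgame-perfect equilibria for expected pay-offs. They summarise the future by a vector of continuation values and use the compactness of integrals of correspondences.
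\item For Markovian stopping under non-exponential discounting with decreasing impatience, Huang and Zhou \cite{HuZ} use a monotone iteration.
\end{itemize}
None of this is available for a general evaluation on, say, a Brownian filtration. The set of strategies is not compact for convergence in probability. There is no recursion for the values, since the evaluation at one date is not a function of the evaluations at the next. Truncation can even give the wrong answer: in Example~\ref{ex:trunc}, an agent waits at time $0$ in all truncated games, but stops at time $0$ in every pure equilibrium of the full game.

We prove that exact equilibria exist nevertheless (Theorem~\ref{th:main}). The filtration and the finite number of agents are arbitrary. Apart from a normalisation, we assume only that the evaluations satisfy the zero-one law and are continuous under dominated convergence, and that the pay-offs are dominated and converge to the terminal pay-off. Under an order condition which extends that of \cite{GQY}, the equilibrium is pure. If the evaluations are also monotone and consistent, it is a Nash equilibrium in every subgame. Without the order condition we obtain a randomised equilibrium, provided the evaluations are locally bounded. To our knowledge, existence in this generality is new even for one agent. The method extends to games with finitely many actions per date (Theorem~\ref{th:games}), and it removes the countability assumption of \cite{NZ} for non-negative bounded discounted rewards (Corollary~\ref{cor:NZ}).

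Our continuity assumptions are two-sided, while those of \cite{GQY} are one-sided, so Theorem~\ref{th:main} does not contain the result of that paper. Under its assumptions alone, an equilibrium in our sense may fail to exist (Example~\ref{ex:usc}). Our equilibria may depend on the whole observed path, and we make no claim about Markovian ones.

The main tool is Theorem~\ref{th:bi}. It works with sets of finite blocks of decisions in place of sets of values. These sets are not compact, but once the later decisions of a block are fixed, its first decision ranges over a conditionally compact set. This is enough to find a minimal family of such sets, and minimality forces each block to be approximately extendable by one more date. Shrinking sets of candidates until they reproduce themselves is an idea of \cite{MP} and \cite{APS}. Conditional compactness is developed in \cite{DJKK}. The last step of the proof is the classical Mittag-Leffler argument for inverse limits \cite[Ch.~II, \S3.5]{Bourbaki}.

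Section~\ref{sec:frame} sets out the dates and the evaluations. Section~\ref{sec:game} describes the game, and states and proves the results. The Appendix contains two auxiliary lemmas and the two examples.

\section{The framework}\label{sec:frame}
We fix a horizon $T\in(0,\infty)$, an exponent $p\in[1,\infty]$, and a probability space $(\Omega,\cf,P)$ with a filtration $(\cf_t)_{t\in[0,T]}$ satisfying the usual conditions. Random variables which agree almost surely are identified. We write $\N=\{0,1,\dots\}$.

The exercise dates are stopping times $0=\theta_0\le\theta_1\le\cdots$ with limit $T$. We put $\theta_\infty=T$ and $\cg_k=\cf_{\theta_k}$. As in \cite{GQY0}, a \emph{Bermudan stopping strategy} is a stopping time $\tau$ such that $\tau(\omega)\in\{\theta_k(\omega):k\le\infty\}$ for almost all $\omega$. These form the set $\Theta$, and $\Theta_k=\{\tau\in\Theta:\tau\ge\theta_k\}$. Deleting repeated dates does not change $\Theta$, so we suppose that $\theta_k<\theta_{k+1}$ on $\{\theta_k<T\}$. The choice $\theta_k=T(1-2^{-k})$ gives discrete time with an infinite horizon. A family $(\phi(\tau))_{\tau\in\Theta}$ is \emph{admissible} if each $\phi(\tau)$ is $\cf_\tau$-measurable and $\phi(\tau)=\phi(\tau')$ on $\{\tau=\tau'\}$.

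An \emph{evaluation} is a family of maps
$$\rho_{k,\tau}:L^p(\cf_\tau)\longrightarrow L^0(\cg_k),\qquad k\in\N,\ \tau\in\Theta_k .$$
Here $\rho_{k,\tau}[\eta]$ is the worth, at date $\theta_k$, of the amount $\eta$ received at $\tau$. Our standing assumptions are the following.
\begin{itemize}
\item[(i)] \emph{(normalisation)} $\rho_{k,\theta_k}[\eta]=\eta$.
\item[(ii)] \emph{(zero-one law)} If $A\in\cg_k$, and $\tau=\tau'$ and $\eta=\eta'$ on $A$, then $\rho_{k,\tau}[\eta]=\rho_{k,\tau'}[\eta']$ on $A$.
\item[(iii)] \emph{(continuity)} If $\tau_n\to\tau$ and $\eta_n\to\eta$ a.s., and $\sup_n|\eta_n|\in L^p$, then $\rho_{k,\tau_n}[\eta_n]\to\rho_{k,\tau}[\eta]$ in probability.
\end{itemize}
Property (ii) combines the two zero-one laws used in \cite{GQY}. The next three properties are assumed only where stated.
\begin{itemize}
\item[(iv)] \emph{(local boundedness)} For all $k$ and all non-negative $Z\in L^p$, the essential supremum of $|\rho_{k,\tau}[\eta]|$ over $\tau\in\Theta_k$ and $|\eta|\le Z$ is a.s.\ finite.
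\item[(v)] \emph{(monotonicity)} $\eta\le\eta'$ implies $\rho_{k,\tau}[\eta]\le\rho_{k,\tau}[\eta']$.
\item[(vi)] \emph{(consistency)} For $\tau\in\Theta_{k+1}$, we have $\rho_{k+1,\tau}[\eta]\in L^p$ and $\rho_{k,\tau}[\eta]=\rho_{k,\theta_{k+1}}[\rho_{k+1,\tau}[\eta]]$.
\end{itemize}

\begin{remark}
The following evaluations satisfy (i)--(iv), and in general violate (vi):
\begin{itemize}
\item $E[\delta(\theta_k,\tau)\eta\,|\,\cg_k]$, where $\delta$ is continuous on $[0,T]^2$ and $\delta(t,t)=1$ ($p=1$);
\item $E[\eta\,|\,\cg_k]-\gamma\operatorname{Var}(\eta\,|\,\cg_k)$ ($p=2$);
\item the Choquet integral of $\eta$ for a continuous distortion of $P(\cdot\,|\,\cg_k)$, which includes average value-at-risk ($p=\infty$);
\item $\gamma\essinf_QE_Q[\eta\,|\,\cg_k]+(1-\gamma)\esssup_QE_Q[\eta\,|\,\cg_k]$, where $Q$ runs through any non-empty set of priors with densities between two positive constants ($p=1$).
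\end{itemize}
In each case (iii) follows from conditional dominated convergence. By the usual $L^2$ estimates, (i)--(iv) also hold for Brownian BSDEs with a standard Lipschitz driver, even if the driver changes with the date of evaluation.
\end{remark}

\section{The game problem}\label{sec:game}
There are $N\ge1$ agents, and agent $i$ uses the evaluation $\rho^i$. For each non-empty $b\subset\{1,\dots,N\}$ we are given an admissible family $R^i_b$. Agent $i$ receives $R^i_b(\tau)$ if the game ends at $\tau$ and $b$ is the set of agents who stop then. We consider the following assumptions.
\begin{itemize}
\item[(A1)] $R^i_{\{i,j\}}\le R^i_{\{j\}}$ for all $i\ne j$.
\item[(A2)] $R^i_b(T)=\xi^i$ does not depend on $b$.
\item[(A3)] $\sup_k|R^i_b(\theta_k)|\in L^p$ for all $i$ and $b$.
\item[(A4)] $\lim_kR^i_b(\theta_k)=\xi^i$ a.s.\ for all $i$ and $b$.
\end{itemize}
Assumption (A1) says that nobody gains by joining an agent who stops. Assumption (A4) follows from (A2) when the number of dates is a.s.\ finite, even if it is unbounded. The game of \cite{GQY} is the case $N=2$ with
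\begin{equation}\label{eq:two}
R^1_{\{1\}}=R^1_{\{1,2\}}=X^1,\quad R^1_{\{2\}}=Y^1,\qquad R^2_{\{2\}}=X^2,\quad R^2_{\{1\}}=R^2_{\{1,2\}}=Y^2 .
\end{equation}
There (A1) reduces to $X^1\le Y^1$.

A \emph{play} is a sequence $\alpha=(\alpha_k)$, where $\alpha_k$ is the $\cg_k$-measurable set of agents who stop at $\theta_k$ if the game is still running. Let $\kappa=\kappa_k(\alpha)=\inf\{m\ge k:\alpha_m\ne\emptyset\}$. Started at $\theta_k$, the game ends at $\theta_\kappa\in\Theta_k$. The pay-off of agent $i$ and its evaluation are
$$I^i_k(\alpha)=R^i_{\alpha_\kappa}(\theta_\kappa)\one_{\{\kappa<\infty\}}+\xi^i\one_{\{\kappa=\infty\}},\qquad U^i_k(\alpha)=\rho^i_{k,\theta_\kappa}[I^i_k(\alpha)].$$

A \emph{policy} of agent $i$ is a sequence $x^i=(x^i_k)$ of $\cg_k$-measurable stopping probabilities. It is \emph{pure} if these take values in $\{0,1\}$. A pure policy determines a Bermudan stopping strategy from each date on, and each $\tau\in\Theta$ arises from the policy $(\one_{\{\tau\le\theta_k\}})_k$. We identify profiles of pure policies with plays.

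For randomised policies we use the mixed extension of the game, in the manner of \cite{Aumann}. Let $\lambda$ be the law of a family $u=(u^i_k)$ of independent uniform variables on $(0,1)$. A profile $x=(x^1,\dots,x^N)$ and a draw $u$ give the play $\alpha_k(x,u)=\{i:u^i_k<x^i_k\}$. We set
$$J^i_k(x)=\int U^i_k(\alpha(x,u))\,\lambda(du).$$
Under (i)--(iv) and (A2)--(A4) this is well defined, by Lemmas~\ref{lem:U} and~\ref{lem:meas} below. If $x$ is pure after date $k$, the integral is a finite sum and (iv) is not needed. For pure $x$ we have $J^i_k(x)=U^i_k(x)$.

Let $C^i_k(x)$ be the value of $J^i_k$ when $x_k$ is replaced by $0$. It depends only on $(x_m)_{m>k}$. Using (i) and (ii), and integrating over $u_k$, we find
\begin{equation}\label{eq:stage}
J^i_k(x)=w_\emptyset\,C^i_k(x)+\sum_{b\ne\emptyset}w_b\,R^i_b(\theta_k),\qquad w_b=\prod_{j\in b}x^j_k\prod_{j\notin b}(1-x^j_k).
\end{equation}

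\begin{definition}\label{def:eq}
A profile $x$ is an \emph{equilibrium} if $J^i_k(y,x^{-i})\le J^i_k(x)$ a.s.\ for every agent $i$, every $k\in\N$, and every policy $y$ such that $y_m=x^i_m$ for all $m\ne k$.
\end{definition}

\begin{theorem}\label{th:main}
Suppose that (A2)--(A4) hold and that each $\rho^i$ satisfies (i)--(iii).
\begin{itemize}
\item[a)] Under (A1), there is a pure equilibrium.
\item[b)] If each $\rho^i$ satisfies (iv), there is an equilibrium, whether or not (A1) holds.
\item[c)] Let $x$ be a pure equilibrium, and let $i$ be an agent whose evaluation satisfies (v) and (vi). Then $J^i_k(y,x^{-i})\le J^i_k(x)$ for every $k$ and every pure policy $y$.
\end{itemize}
\end{theorem}

Thus, if all agents satisfy (v) and (vi), the equilibrium in a) is a Nash equilibrium in every subgame. In particular, in the case \eqref{eq:two}, the first stopping times of the two agents form a Nash equilibrium point in the sense of \cite{GQY}.

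We first isolate the existence problem from the game. Let $(E_k,d)$, $k\in\N$, be non-empty compact metric spaces. Let $L_k$ be the set of $\cg_k$-measurable random variables with values in $E_k$. It is complete for the \emph{uniform} metric $d_\infty(a,a')=\|d(a,a')\|_\infty$. For $k\le m\le\infty$, let $L_k^m$ be the product of the spaces $L_j$ over the integers $j\in[k,m]$, with the product topology. On finite products, $d_\infty$ denotes the maximum of the coordinate metrics.

A set $D\subset L_k^m$ is \emph{$k$-stable} if the following holds: for every countable $\cg_k$-measurable partition $(A_n)$ of $\Omega$ and all $a^n\in D$, the element equal to $a^n$ on each $A_n$ belongs to $D$.

\begin{theorem}[Backward induction without a last date]\label{th:bi}
For each $k\in\N$, let $\Gamma_k\subset L_k^\infty$ be closed and $k$-stable. Suppose that for every $c\in L_{k+1}^\infty$ there is $a_k\in L_k$ with $(a_k,c)\in\Gamma_k$. Then there is $a\in L_0^\infty$ such that $(a_j)_{j\ge k}\in\Gamma_k$ for all $k$.
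\end{theorem}

One should read $\Gamma_k$ as the statement that the decision at date $k$ is a correct response to the later decisions. For $k\le m<\infty$, let $\Gamma_k^m$ be the closure of the projection of $\Gamma_k$ on $L_k^m$. Let $\pi:L_k^{m+1}\to L_k^m$ be the map which deletes the last coordinate. The projection on $L_k^m$ of a $k$-stable set is $k$-stable. So is the closure of a $k$-stable subset of $L_k^m$, since pasting $\varepsilon$-approximations gives an $\varepsilon$-approximation.

\begin{definition}
A \emph{system} is a family $S=(S_k^m)_{0\le k\le m<\infty}$ of closed $k$-stable sets $S_k^m\subset\Gamma_k^m$ such that:
\begin{itemize}
\item[(S1)] $S_m^m\neq\emptyset$, and for $k<m$, deleting the first coordinate maps $S_k^m$ \emph{onto} $S_{k+1}^m$;
\item[(S2)] $\pi(S_k^{m+1})\subset S_k^m$.
\end{itemize}
Systems are ordered by inclusion of all their members.
\end{definition}

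By (S1), all members of a system are non-empty.

\begin{lemma}\label{lem:min}
There is a minimal system.
\end{lemma}

\begin{proof}
We first exhibit a system. Put
$$S_k^m=\{a\in L_k^m:\ (a_j,\dots,a_m)\in\Gamma_j^m\text{ for all }j\in[k,m]\}.$$
This set is closed. It is $k$-stable because $\cg_k\subset\cg_j$ for $j\ge k$. Property (S2) follows from $\pi(\Gamma_j^{m+1})\subset\Gamma_j^m$. Since $\Gamma_m\ne\emptyset$, we have $S_m^m\ne\emptyset$. For $k<m$, deleting the first coordinate maps $S_k^m$ into $S_{k+1}^m$. Conversely, given $c\in S_{k+1}^m$, extend it in any way to $\tilde c\in L_{k+1}^\infty$, and choose $a_k$ with $(a_k,\tilde c)\in\Gamma_k$. Then $(a_k,c)\in S_k^m$. This proves (S1).

By Zorn's lemma, it remains to show that the intersection $S$ of a non-empty chain of systems $S(\gamma)$ is a system. Only the non-emptiness and the surjectivity in (S1) need proof. The sets $S_m^m(\gamma)$ form a chain of non-empty closed $m$-stable subsets of $L_m$. By Lemma~\ref{lem:compact} in the Appendix, they have a common point. Now let $k<m$ and $c\in S_{k+1}^m$. The fibres
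$$\{a_k\in L_k:(a_k,c)\in S_k^m(\gamma)\}$$
form a chain of closed $k$-stable sets, and they are non-empty by (S1) for $S(\gamma)$. By the same lemma they have a common point $a_k$. Then $(a_k,c)\in S_k^m$.
\end{proof}

\begin{proposition}\label{prop:dense}
If $S$ is a minimal system, then $\pi(S_k^{m+1})$ is dense in $S_k^m$ for all $k\le m$.
\end{proposition}

\begin{proof}
Let $\hat S_k^m$ be the closure of $\pi(S_k^{m+1})$. It is non-empty, closed and $k$-stable, and it is contained in $S_k^m$. By minimality, it suffices to show that $\hat S$ is a system. Property (S2) holds because
$$\pi(\hat S_k^{m+1})\subset\pi(S_k^{m+1})\subset\hat S_k^m.$$

Let $k<m$. Deleting the first coordinate is continuous and commutes with $\pi$, so it maps $\hat S_k^m$ into $\hat S_{k+1}^m$. To see that it is onto, fix $c\in\hat S_{k+1}^m$. For $n\ge1$ let
$$D_n=\{a_k\in L_k:\ (a_k,c')\in S_k^{m+1}\text{ for some }c'\text{ with }d_\infty(\pi c',c)\le1/n\}.$$
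By the definition of $\hat S_{k+1}^m$, there is $c'\in S_{k+1}^{m+1}$ with $d_\infty(\pi c',c)\le1/n$. Hence $D_n\ne\emptyset$, by (S1) for $S$. The set $D_n$ is $k$-stable, because the pairs $(a_k,c')$ can be pasted within $S_k^{m+1}$, and pasting preserves the bound $1/n$. The sets $D_n$ decrease, so Lemma~\ref{lem:compact} gives a point $a_k$ in the closure of all of them. For each $n$, the distance from $(a_k,c)$ to $\pi(S_k^{m+1})$ is then at most $1/n$. Therefore $(a_k,c)\in\hat S_k^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bi}]
Let $S$ be a minimal system. By Proposition~\ref{prop:dense}, we can choose successively $a^n\in S_0^n$ with $d_\infty(\pi a^{n+1},a^n)\le2^{-n}$. For each $j$, the sequence $(a^n_j)_{n\ge j}$ is Cauchy in $L_j$. Call its limit $a_j$.

Fix $k\le m$. By (S1) and (S2), we have $(a^n_k,\dots,a^n_m)\in S_k^m\subset\Gamma_k^m$ for all $n\ge m$. Hence $(a_k,\dots,a_m)\in\Gamma_k^m$. As $m$ is arbitrary, $(a_j)_{j\ge k}$ lies in the closure of $\Gamma_k$ for the product topology, which is $\Gamma_k$.
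\end{proof}

\begin{remark}
Stability cannot be omitted. Let $E_k=\{0,1\}$, and suppose that $L_0$ contains an infinite sequence of distinct elements $f_1,f_2,\dots$. Require $a_k=f_{j+1}$ if $a_{k+1}=f_j$, and $a_k=f_1$ if $a_{k+1}$ is none of the $f_j$. The other hypotheses hold, but a solution would give an infinite decreasing sequence of positive integers.
\end{remark}

We apply Theorem~\ref{th:bi} to a class of games which also contains games with several exercise rights and control problems with finitely many actions. At date $\theta_k$, agent $i$ chooses an action in a non-empty finite set $B^i_k$, knowing $\cg_k$ and all earlier actions. Put $B_k=\prod_iB^i_k$, and let $H_k=B_0\times\dots\times B_{k-1}$ be the set of histories. A \emph{play} is now a sequence of $\cg_k$-measurable $B_k$-valued variables $\alpha_k$. At date $\theta_k$, agent $i$ ranks plays by a criterion $U^i_k(\alpha)\in L^0(\cg_k)$. We use the following conditions, none of which links the criteria of different dates.
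\begin{itemize}
\item[(L)] If $\alpha=\alpha'$ on $A\in\cg_k$, then $U^i_k(\alpha)=U^i_k(\alpha')$ on $A$.
\item[(C)] If $P(\alpha^n_m\ne\alpha_m)\to0$ for each $m$, then $U^i_k(\alpha^n)\to U^i_k(\alpha)$ in probability.
\item[(B)] $M_k:=\esssup_{i,\alpha}|U^i_k(\alpha)|$ is a.s.\ finite.
\end{itemize}
A \emph{profile} $\sigma$ specifies, for all $i$, $k$ and $h\in H_k$, a $\cg_k$-measurable probability vector $\sigma^i_k(h)$ on $B^i_k$. It is \emph{pure} if these are all point masses. We order each $B^i_k$. Given the draw $u$, agent $i$ takes the first action at which the cumulative mass of $\sigma^i_k(h)$ exceeds $u^i_k$.

For $h\in H_k$ and $b\in B_k$, let $\alpha(h,b,\sigma,u)$ be the play which begins with $(h,b)$ and then follows $\sigma$ with the draw $u$. The \emph{stage game} at $h$ is the random finite game with pay-offs
$$g^i_k(h,b;\sigma)=\int U^i_k(\alpha(h,b,\sigma,u))\,\lambda(du),\qquad b\in B_k .$$
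It depends only on $(\sigma_m)_{m>k}$. For pure $\sigma$, the integrand does not depend on $u$. We call $\sigma$ an \emph{equilibrium} if, for all $k$ and $h\in H_k$, $\sigma_k(h)$ is a.s.\ a Nash equilibrium of the stage game at $h$.

\begin{theorem}\label{th:games}
Suppose that the criteria satisfy (L) and (C).
\begin{itemize}
\item[a)] If every stage game of every pure profile a.s.\ has a pure Nash equilibrium, then there is a pure equilibrium. This is the case if at most one agent has a choice at each date, and in particular if $N=1$.
\item[b)] Under (B), there is an equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with b). Let $E_k=\big(\prod_i\Delta(B^i_k)\big)^{H_k}$, where $\Delta$ denotes the simplex. Then profiles are the elements of $L_0^\infty$. Let $\Gamma_k$ be the set of $(\sigma_m)_{m\ge k}$ such that, for each $h\in H_k$, $\sigma_k(h)$ is a.s.\ a Nash equilibrium of $g_k(h,\cdot\,;\sigma)$. We check the hypotheses of Theorem~\ref{th:bi}.

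\emph{Existence of a response.} The correspondence which assigns to a pay-off matrix its mixed Nash equilibria has a closed graph and non-empty values in a fixed compact set. It therefore has a Borel selection \cite[Theorem 18.13]{AB}. Given $(\sigma_m)_{m>k}$, we apply this selection to the $\cg_k$-measurable stage games and obtain a suitable $\sigma_k$.

\emph{Stability.} Suppose that $(\sigma_m)_{m>k}$ and $(\sigma'_m)_{m>k}$ agree on $A\in\cg_k$. For each $u$, the corresponding plays agree on $A$. By (L) and Fubini's theorem, so do the stage games. Hence $\Gamma_k$ is $k$-stable.

\emph{Closedness.} Let $\sigma^n\in\Gamma_k$ converge to $\sigma$, and fix $h$ and $b$. For $\lambda\otimes P$-almost every $(u,\omega)$, no $u^j_m$ is equal to a cumulative mass of one of the vectors $\sigma^j_m(h')(\omega)$, $h'\in H_m$. For such $(u,\omega)$, induction on $m$ gives
$$\alpha_m(h,b,\sigma^n,u)(\omega)=\alpha_m(h,b,\sigma,u)(\omega)\quad\text{for all large }n.$$
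By Fubini's theorem and (C), the integrands defining $g^i_k(h,b;\sigma^n)$ converge in probability for $\lambda$-almost every $u$. Hence they converge in $\lambda\otimes P$-measure. They are bounded by $M_k$, so dominated convergence gives
$$E\left[\frac{|g^i_k(h,b;\sigma^n)-g^i_k(h,b;\sigma)|}{1+M_k}\right]\longrightarrow0 .$$
Along a subsequence, all stage games at date $k$ converge a.s. The Nash inequalities pass to the limit, so $\sigma\in\Gamma_k$.

Theorem~\ref{th:bi} now gives an equilibrium.

For a), take $E_k=B_k^{H_k}$ and define $\Gamma_k$ in the same way. A response is obtained by choosing the first pure Nash equilibrium in a fixed ordering of $B_k$. Stability and closedness follow as above. No integration is involved, so (B) is not needed.
\end{proof}

We return to the Dynkin game. Each agent has two actions, ordered as ``stop'', ``wait''. An action profile is identified with the set of agents who stop.

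\begin{lemma}\label{lem:U}
Under (i)--(iii) and (A2)--(A4), the criteria $U^i_k(\alpha)=\rho^i_{k,\theta_\kappa}[I^i_k(\alpha)]$ satisfy (L) and (C). Under (iv) they also satisfy (B).
\end{lemma}

\begin{proof}
Property (L) follows from (ii). By (A3) and (A4), all the pay-offs $I^i_k(\alpha)$ are dominated by one element of $L^p$. So (B) follows from (iv).

For (C), it suffices to prove convergence along a subsequence of any given subsequence. We may thus assume that, almost surely, for each $m$ we have $\alpha^n_m=\alpha_m$ for large $n$. On $\{\kappa_k(\alpha)<\infty\}$, the end dates and the pay-offs of $\alpha^n$ and $\alpha$ are eventually equal. On $\{\kappa_k(\alpha)=\infty\}$, we have $\kappa_k(\alpha^n)\to\infty$. There the end dates tend to $T$, and the pay-offs tend to $\xi^i$ by (A4). We conclude by (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By (i), the stage game at any $h\in H_k$ has the pay-offs $R^i_b(\theta_k)$ for $b\ne\emptyset$. Write $c^i$ for its pay-offs at $b=\emptyset$. Under (A1), this game has a pure Nash equilibrium. Indeed, if $R^j_{\{j\}}(\theta_k)\le c^j$ for all $j$, then $\emptyset$ is one. Otherwise, choose $j$ with $R^j_{\{j\}}(\theta_k)>c^j$. Then $\{j\}$ is one, because by (A1) no other agent gains by stopping too.

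By Lemma~\ref{lem:U} and Theorem~\ref{th:games}, there is an equilibrium $\sigma$ in both cases a) and b), and it is pure in case a). Let $h_k=(\emptyset,\dots,\emptyset)\in H_k$, and let $x^i_k$ be the probability of stopping under $\sigma^i_k(h_k)$. From date $k+1$ up to and including the next stop, the plays $\alpha(h_k,\emptyset,\sigma,u)$ and $\alpha(x,u)$ coincide. Hence $g^i_k(h_k,\emptyset;\sigma)=C^i_k(x)$. By \eqref{eq:stage}, the Nash inequalities at $h_k$ are those of Definition~\ref{def:eq}. This proves a) and b).

We turn to c). By (i), (ii) and (vi), every play $\alpha$ satisfies
\begin{equation}\label{eq:rec}
U^i_m(\alpha)=R^i_{\alpha_m}(\theta_m)\one_{\{\alpha_m\ne\emptyset\}}+\rho^i_{m,\theta_{m+1}}[U^i_{m+1}(\alpha)]\one_{\{\alpha_m=\emptyset\}} .
\end{equation}
For $n>k$, let $\alpha^n$ be the play obtained from $x$ when agent $i$ follows $y$ at the dates $m<n$. We show by backward induction that $U^i_m(\alpha^n)\le U^i_m(x)$ for $m\le n$. There is equality for $m=n$. Suppose that the inequality holds at $m+1$, and let $x'$ be $x$ with only $x^i_m$ replaced by $y_m$. By \eqref{eq:rec} and (v), we have $U^i_m(\alpha^n)\le U^i_m(x')$. Since $x$ is an equilibrium, $U^i_m(x')\le U^i_m(x)$. This completes the induction.

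In particular, $U^i_k(\alpha^n)\le U^i_k(x)$. By (C), the left-hand side tends in probability to $U^i_k(y,x^{-i})$ as $n\to\infty$, which gives c).
\end{proof}

\begin{remark}
In a finite space $E_m$, uniform convergence means eventual equality. Hence parts a) and c) use (C) only for plays $\alpha^n$ which agree with $\alpha$ up to a deterministic index tending to infinity. If the convergence in (A4) holds in $L^\infty$, the pay-offs of such plays converge uniformly. In that case a) and c) also hold for evaluations which satisfy (i) and (ii), do not depend on $\tau$, and are merely continuous for the uniform norm. Conditional quantiles are an example.
\end{remark}

Finally, we consider the conditional stopping problem of \cite{NZ}, on an arbitrary filtration $(\cg_k)$. One is given decreasing events $D_k\in\cg_k$, with $D_\infty=\bigcap_kD_k$, and adapted rewards $X_k$. For a pure policy $a$ and $\kappa=\inf\{m>k:a_m=1\}$, the value of waiting at date $k$ is
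$$V_k(a)=\frac{E[X_\kappa\one_{D_\kappa}\,|\,\cg_k]}{P(D_\kappa\,|\,\cg_k)} .$$
Let $A_k=\{P(D_{k+1}|\cg_k)>0\}$. The policy is an equilibrium if the following holds for each $k$. Outside $A_k$, $a_k=1$. On $A_k$, the denominator is positive, $a_k=1$ where $X_k>V_k(a)$, and $a_k=0$ where $X_k<V_k(a)$.

\begin{corollary}\label{cor:NZ}
If $0\le X_k\le K\beta^k$ for constants $K$ and $\beta\in(0,1)$, and $X_\infty=0$, then the conditional stopping problem has an equilibrium.
\end{corollary}

\begin{proof}
Let $F_k=A_k^c\cup\{P(X_m\one_{D_m}\le X_k\text{ for all }m>k\,|\,\cg_k)=1\}$. Fix $k$, and let $M$ be the least $\cg_k$-measurable majorant of $\sup_{m>k}\beta^{-m}X_m\one_{D_m}$. On $A_k$, the union over $m>k$ of the events
$$D_m\cap\{\beta^{-m}X_m\ge\beta M\}\in\cg_m$$
has positive probability given $\cg_k$. Where $M>0$ this follows from the minimality of $M$, and where $M=0$ one takes $m=k+1$. The $m$-th event is contained in $F_m$, since on it $X_r\one_{D_r}\le\beta^rM\le X_m$ for all $r>m$. Therefore, for any pure policy $a$, the policy $\bar a_m=a_m\vee\one_{F_m}$ gives a positive denominator on $A_k$.

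Take $E_k=\{0,1\}$. Define $\Gamma_k$ by requiring $a_k=1$ on $F_k$ and, outside $F_k$, $a_k=1$ where $X_k>V_k(\bar a)$ and $a_k=0$ where $X_k<V_k(\bar a)$. This set is $k$-stable, and a response always exists. If $a^n\to a$, the indices $\kappa^n$ and $\kappa$ associated with $\bar a^n$ and $\bar a$ satisfy $\kappa^n\to\kappa$ a.s. Hence $X_{\kappa^n}\to X_\kappa$ and $\one_{D_{\kappa^n}}\to\one_{D_\kappa}$, and so $V_k(\bar a^n)\to V_k(\bar a)$ a.s.\ on $A_k$. Thus $\Gamma_k$ is closed.

The policy $a$ given by Theorem~\ref{th:bi} satisfies $a=\bar a$. It is an equilibrium, because $X_k\ge V_k(a)$ on $F_k\cap A_k$.
\end{proof}

\section{Appendix}
The first lemma is a form of conditional compactness (cf.\ \cite{DJKK}). We give a direct proof.

\begin{lemma}\label{lem:compact}
Let $\mathcal D$ be a non-empty family of non-empty $k$-stable subsets of $L_k$, totally ordered by inclusion. Then the closures of the members of $\mathcal D$ have a common point.
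\end{lemma}

\begin{proof}
For $e\in L_k$, define the $\cg_k$-measurable variables
$$\delta_D(e)=\essinf_{a\in D}d(e,a),\qquad\delta(e)=\esssup_{D\in\mathcal D}\delta_D(e).$$
The essential infimum is the infimum along a sequence in $D$. By pasting this sequence, we find for each $\varepsilon>0$ some $a\in D$ with $d(e,a)\le\delta_D(e)+\varepsilon$ a.s. It therefore suffices to find $e\in L_k$ with $\delta(e)=0$.

We have $|\delta(e)-\delta(e')|\le d(e,e')$ a.s. Let $(e_j)$ be a dense sequence in $E_k$. Outside a null set, $e_j\mapsto\delta(e_j)(\omega)$ extends to a $1$-Lipschitz function $f(\omega,\cdot)$ on $E_k$, which is $\cg_k$-measurable in $\omega$. For $e\in L_k$, the inequalities $|\delta(e)-f(\cdot,e_j)|\le d(e,e_j)$ show that $\delta(e)=f(\cdot,e)$ a.s.

Given $\varepsilon>0$, choose $n$ such that $e_1,\dots,e_n$ is an $\varepsilon$-net. Each $D$ is non-empty, so $\min_{j\le n}\delta_D(e_j)\le\varepsilon$. As $\mathcal D$ is totally ordered, it contains a non-increasing sequence $(D_l)$ with $\delta_{D_l}(e_j)\uparrow\delta(e_j)$ for all $j\le n$. Hence $\min_{j\le n}\delta(e_j)\le\varepsilon$. By compactness, the minimum of $f(\omega,\cdot)$ is $0$ for almost all $\omega$. The measurable maximum theorem \cite[Theorem 18.19]{AB} gives a $\cg_k$-measurable minimiser $e$, and $\delta(e)=0$.
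\end{proof}

\begin{lemma}\label{lem:meas}
Suppose that (C) holds. Let $\alpha(u)$ be a family of plays which is jointly measurable in $(u,\omega)$. Then $U^i_k(\alpha(u))$ has a version which is measurable for the product of the Borel $\sigma$-algebra and $\cg_k$. This version is unique up to $\lambda\otimes P$-null sets.
\end{lemma}

\begin{proof}
By joint measurability, all the $\alpha(u)$ are measurable for one countably generated $\sigma$-algebra. They therefore form a separable set for the metric $\sum_m2^{-m}P(\alpha_m\ne\alpha'_m)$. By Fubini's theorem, the distance from $\alpha(u)$ to a fixed play is Borel in $u$. So $u\mapsto\alpha(u)$ is Borel. By (C), $u\mapsto U^i_k(\alpha(u))$ is then Borel with separable range in $L^0(\cg_k)$. Approximate it uniformly within $2^{-n}$, for the metric $E[1\wedge|\eta-\eta'|]$, by Borel maps with countably many values. The upper limit of these maps is the required version. Uniqueness follows from Fubini's theorem.
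\end{proof}

In both examples $\theta_k=T(1-2^{-k})$, and the pay-offs have the form \eqref{eq:two}.

\begin{example}[Truncation gives the wrong decision]\label{ex:trunc}
Let $W$ be uniform on $[0,1]$, and let $\zeta$ be an independent fair sign. Let $\cg_0$ be trivial, $\cg_1=\sigma(W)$, and $\cg_k=\sigma(W,\zeta)$ for $k\ge2$. Let $\varphi_1=1,\varphi_2,\dots$ be the Walsh functions of $W$. They take the values $\pm1$ and form an orthonormal basis of $L^2(\cg_1)$. All evaluations are conditional expectations, except for
$$\rho^1_{0,\tau}[\eta]=E[\eta]+\tfrac18-\sum_{j\ge1}2^{-j-1}\big|E[(\zeta\eta-\tfrac12)\varphi_j]\big| .$$
Properties (i)--(v) hold. Let $\xi^1=\zeta$, $\xi^2=0$, and take the following pay-offs at $\theta_k$:
$$\begin{array}{c|cccc}
&X^1&Y^1&X^2&Y^2\\\hline
k=0&1/8&1&-1&0\\
k=1&-1&0&0&0\\
k\ge2&\zeta-2^{-k}&\zeta+2^{-k}&-2^{-k}&2^{-k}\varphi_k
\end{array}$$
Assumptions (A1)--(A4) hold. The game truncated at $n\ge2$ ends at $\theta_n$ with the pay-offs $Y^i(\theta_n)$ if nobody has stopped earlier.

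Consider a pure equilibrium of the full game or of a truncated game. Since $X^1<Y^1$ before $T$, the agents never stop together. Nobody chooses to stop at a date $k\ge2$, because every later outcome is strictly better than $X^i(\theta_k)$. It follows that agent 1 does not stop at date $1$, and that agent 2 does not stop at date $0$. Let $A\in\cg_1$ be the event on which agent 2 waits at date $1$.

In the full game, waiting at date $0$ gives agent 1 the pay-off $\zeta\one_A$. Its evaluation is strictly less than $1/8$, because $\one_A-\frac12$ has a non-zero Walsh coefficient. So agent 1 stops at time $0$.

In the game truncated at $n$, we must have $A=\{\varphi_n=1\}$. Waiting gives agent 1 the pay-off $(\zeta+2^{-n})\one_A$, whose evaluation is $\frac18+2^{-n-1}-2^{-n-2}>\frac18$. So agent 1 waits at time $0$.
\end{example}

\begin{example}[One-sided continuity is not enough]\label{ex:usc}
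Let the filtration be trivial, $\rho^i_{k,\tau}[\eta]=\eta$, and $\xi^1=\xi^2=0$. At $\theta_k$, let
$$(X^1,Y^1,X^2,Y^2)=\begin{cases}(-1-2^{-k},\ 0,\ -1,\ 2)&\text{for odd }k,\\(-3,\ -2,\ 2^{-k},\ 2)&\text{for even }k.\end{cases}$$
Then $X^i\le Y^i$ and $\limsup_kX^i(\theta_k)\le\xi^i$, so the assumptions of \cite{GQY} hold. We show that there is no equilibrium, even a randomised one. Suppose that $x$ is one, and note that here $C^i_k=J^i_{k+1}$.

At odd dates $J^1_k\ge X^1(\theta_k)\ge-3/2$, so agent 1 never stops at even dates. At even dates we then have $J^2_k\ge2^{-k}>0$, so agent 2 never stops alone at odd dates. Thus the game can only be ended by agent 1 at an odd date or by agent 2 at an even date.

Suppose that $x^1_m=0$ for all large $m$. Then agent 2 stops surely at all large even dates, and agent 1 prefers to stop just before them, a contradiction. Hence $x^1_m>0$ for infinitely many odd $m$. For these $m$,
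\begin{equation}\label{eq:low}
J^1_{m+1}\le X^1(\theta_m)<-1 .
\end{equation}
As $X^1$ is strictly increasing along the odd dates, \eqref{eq:low} forces $x^2_k>0$ for some even $k\ge2$. Then $J^2_{k+1}\le2^{-k}\le1/4$. So, starting from date $k+1$, agent 1 ends the game with probability at most $1/8$. Since $J^1_{k+1}\ge-3/2$, agent 2 ends it with probability at most $3/4$. The game therefore lasts until $T$ with positive probability. This implies that the probability of a stop, starting from date $m$, tends to $0$ as $m\to\infty$. Hence $J^1_m\to0$, which contradicts \eqref{eq:low}.
\end{example}

\end{document}
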